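# The Average Convergence Time of the Perceptron Algorithm on High-Dimensional Gaussian Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—**We consider Rosenblatt's Perceptron algorithm, started at zero, on $m$ Gaussian patterns of $\mathbb R^n$ presented in i.i.d. uniform order. The labels are random or given by a teacher perceptron. When $n\ge m(\log m)^{C_0}$, for an absolute constant $C_0$, we prove that the algorithm converges after $m^{3/2}$ steps, up to powers of $\log m$, both with high probability and in mean. It thus needs about $\sqrt m$ epochs, although no pattern is corrected twice. We give an application to the transmission of the learned vector through a Gaussian channel.

## I. Introduction

Let $A=[a^1,..,a^m]\in\mathbb R^{n\times m}$ be a matrix of patterns, let $\eta\in\{-1,1\}^m$ be a message, and set $x^r:=\eta_ra^r$. A vector $J\in\mathbb R^n$ solves the Perceptron problem when $\langle x^r,J\rangle>0$ for every $r$. Rosenblatt's algorithm [15] looks for such a vector by the rule

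$$J(0)=0,\qquad J(t+1)=J(t)+\mathbf 1\{\langle x^{r(t+1)},J(t)\rangle\le0\}\,x^{r(t+1)},\tag{I.1}$$

where the indices $r(t)$ are i.i.d. uniform on $\{1,..,m\}$ and independent of the data. A step which changes $J$ is a *correction*, and $m$ steps form an *epoch*. We write $K$ for the number of corrections, and $T$ for the first $t$ at which $J(t)$ is a solution.

Mazza [11] proposed this algorithm as an encoder for Whittle's antiphon [17]. One sends $J(T)$, the channel adds a noise $R$, and the message is decoded as

$$\eta^*=\mathrm{Sgn}\big(A^T(J(T)+R)\big).\tag{I.2}$$

He left two questions open: the average convergence time of the encoder, and the behavior of the scheme when $R\ne0$.

The classical theory counts corrections. For nearly orthogonal patterns of comparable length, Novikoff's theorem [12] gives $K=O(m)$, and hence $O(m^2)$ steps on average. Polynomial bounds are also known for streams of new examples (Baum [1]) and for randomly perturbed data (Blum and Dunagan [2]). Opper [13] computed, by statistical mechanics, the learning time of a variant which seeks the largest margin. Horner and Bethge [10] take perceptron learning below capacity to need a number of epochs independent of the size, and report simulations of a modified rule. Rigorous mean field limits such as [8] concern a fixed number of iterations, and do not see the last misclassified patterns. We know of no earlier determination of the exponent of $T$ for (I.1).

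We show that, for Gaussian patterns and $n\ge m(\log m)^{C_0}$, this exponent is $3/2$. Each correction repairs one pattern and slightly disturbs all the others. Near the end, the algorithm reaches a critical state in which a correction creates almost exactly one new error on average. With $u$ corrections left, and $u$ well above $\sqrt m$, only about $u^2/m$ patterns are misclassified. Most of the time is spent looking for them.

The closest earlier picture comes from the Hébraud–Lequeux model of amorphous solids [9]. For that equation, Sollich, Olivier and Bresch [16] found by formal expansions that the activity decays like $t^{-2}$, and that the limiting density vanishes linearly at the threshold. This analogy guided us, but the proofs do not use it.

*Notation:* Set $\Lambda:=\log m$. An event is *very likely* when, for every $D$, its probability is at least $1-m^{-D}$ for $m\ge m_0(D)$, uniformly in the other parameters. An intersection of polynomially many such events is very likely. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, $a\prec b$ for $a\le\Lambda^Cb$, and $O_\prec(b)$ for a term of modulus $\prec b$. These constants never depend on the exponents $C_0$ and $C_1$ in our hypotheses, which are chosen last. $N$ denotes a standard normal variable, with distribution function $\Phi$.

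## II. The Perceptron

We work under the following assumption, where $C_0$ is a sufficiently large absolute constant.

**(H)** The pairs $(a^r,\eta_r)$ are i.i.d., $a^r$ is standard normal in $\mathbb R^n$, and $n\ge m\Lambda^{C_0}$. The conditional law of $\eta_r$ given $a^r$ depends only on $\langle e,a^r\rangle$, for a fixed unit vector $e$.

This includes a uniform message independent of $A$, and the labels of a teacher perceptron, with or without label noise.

**Theorem 1** *Assume (H), and consider the algorithm (I.1).*

*(a) Very likely,*
$$m^{3/2}\Lambda^{-C}\le T\le m^{3/2}\Lambda^{C}.$$
*The same bounds hold for $\mathrm E(T)$ when $m$ is large.*

*(b) Very likely, no pattern is corrected twice, and $m/5\le K\le m$.*

*(c) Very likely, for all $1\le t\le\sqrt m\,\Lambda^{-C}$, the number of corrections made after the first $t$ epochs lies between $m/(Ct)$ and $\Lambda^Cm/t$.*

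Under (H), the Hebbian vector $A\eta$ is very likely a solution. The lower bound is therefore a property of the algorithm, on instances which are geometrically easy.

*The noisy channel:* The same analysis applies to the second question of [11].

**Theorem 2** *Assume (H). Let $R$ be a centered normal vector with covariance $\sigma_R^2\mathrm{Id}$, independent of the data and of the algorithm, where $1\le\sigma_R^2\le m$. Then, very likely, the rule (I.2) satisfies*
$$\#\{r:\eta^*_r\ne\eta_r\}=\frac{\sigma_R^2}{2}+O\Big(\frac{\sigma_R^3}{\sqrt m}\Big)+O_\prec(\sigma_R).$$

When $\Lambda^C\le\sigma_R^2=o(m)$, the number of wrong bits is thus asymptotic to $\sigma_R^2/2$, a quantity which involves neither $m$ nor $n$.

## III. The particle model

In this section, time counts corrections. Let $B$ be a standard Brownian motion of $\mathbb R^n$, for a filtration to which all the objects below are adapted. Let $\nu_1,..,\nu_m$ be unit vectors, known at time $0$, whose Gram matrix has norm at most $2$. Set $B_i:=\langle\nu_i,B\rangle$. Particle $i$ has position

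$$Y_i(t):=B_i(t)+\sum_{1\le k\le t}\delta_{ik},\qquad|\delta_{ik}|\le\lambda,\qquad\lambda\sqrt m\le\Lambda^{-C_1},\tag{III.1}$$

where $C_1$ is a sufficiently large absolute constant. The jumps $\delta_{ik}$ are otherwise arbitrary.

A particle is *alive* at time $t$ if it has not been removed strictly before $t$. Let $U_t$ be the number of alive particles with $Y_i(t)\le0$. At each integer time $s\ge0$, after the jumps, we proceed as follows.

- If $U_s=0$, we stop and set $K:=s$.
- Otherwise we remove one of these $U_s$ particles, chosen uniformly given the past. We also record a waiting time $W_s$ which, given the past, is geometric on $\{1,2,..\}$ with mean $m/U_s$.

Positions remain defined after removal and after time $K$. The letter $s$ always denotes an integer, and *dyadic* means a power of two.

**Theorem 3** *In the particle model, the following assertions are very likely.*

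*(a) $m/5\le K\le m$, and $K-s\prec\sqrt{mU_s}$ for all $s<K$.*

*(b) For all dyadic $h\in[\Lambda^C\sqrt m,\,m/10]$,*
$$\sum_{u=1}^h\sqrt{U_{K-u}}\lesssim\frac{h^2}{\sqrt m}.$$

*(c) For any given $h\in[1,m]$,*
$$\sum_{i\text{ alive at }K}2\Phi\big(-Y_i(K)/\sqrt h\big)=h+O(h^{3/2}/\sqrt m)+O_\prec(\sqrt h).$$

The proof rests on three lemmas. The first says that $U_s$ cannot fall abruptly, and that it controls the number of particles near the origin.

**Lemma 1** *Very likely, the following holds.*

*(a) $U_{s'}\ge U_s/4-(s'-s)-2\Lambda^2$ for all integers $s\le s'\le K$.*

*(b) For all $s\le K$, $h\ge1$ and $t\in[0,K]$ with $|t-s|\le h$,*
$$\#\{i\text{ alive at }t:\ Y_i(t)\le\Lambda\sqrt h\}\lesssim U_s+\Lambda^4h.$$

*Two monotone quantities:* Let $f_h(y):=2\Phi(-y_+/\sqrt h)$. This is the probability that a Brownian motion started at $y$ visits $(-\infty,0]$ by time $h$. Set

$$F_s(h):=\sum_{i\text{ alive at }s}f_h(Y_i(s)),\qquad Q_s(h):=\frac{F_s(h)-h}{\sqrt h},\qquad S_s(h):=\frac{F_s(2h)-F_s(h)}h.$$

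Thus $Q_s(h)$ compares the supply of errors during the next $h$ corrections with the number needed to keep the algorithm running. Let $L$ be the sum of the local times at $0$ accumulated by the particles while alive, viewed as a measure on $[0,K]$. Define

$$\omega_h(u):=\frac{h}{\pi\sqrt u\,(u+h)(u+2h)},\qquad k_h(u):=\frac1{2\sqrt{2\pi}}\int_1^2(u+hx)^{-3/2}\,dx.$$

**Lemma 2** *Fix $h\in[1,m]$. Very likely, for all $s\le K$ with $U_s\le100h$,*
$$Q_s(h)-Q_s(2h)=\int_0^s\omega_h(u)U_{s-u}\,du+b_s(h)+O_\prec(1),\tag{III.2}$$
*where $b_s(h)\ge ch/\sqrt m$, and also $b_s(h)\le Ch/\sqrt m$ if $s\ge m/5$. Moreover,*
$$S_s(h)=\int_0^sk_h(s-t)\,L(dt)+O_\prec(h^{-1/2})+o(1),\tag{III.3}$$
*and, when $h\le s$,*
$$S_s(h)-S_s(2h)\ge ch^{-3/2}L[s-h,s]-\sqrt{h/m}-O_\prec(h^{-1/2}).\tag{III.4}$$

Formula (III.2) will give the upper bound on $T$. The lower bound also uses the uniform choice of the removed particle. When $U_s$ is large, a given particle is seldom chosen, and has time to cross the origin repeatedly.

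**Lemma 3** *Very likely, for all $s\in[m/10,K]$ with $U_s\ge\Lambda^C$, the integer $H:=\lfloor U_s/20\rfloor$ satisfies $s+H<K$ and $L[s,s+H]\ge cH^{3/2}$.*

## IV. Decoupling

In (I.1), the same vector is used to test for an error and to correct it. We separate these two roles by Gaussian conditioning, a device familiar from Bolthausen [3]. To make the conditioning weak, we look at each pattern very few times.

Let $z^1,..,z^m$ be i.i.d. with the law of $\eta_1a^1$. Let $B$ be a Brownian motion, and set $g_k:=B(k)-B(k-1)$. These objects and the sequence $r(\cdot)$ are independent. We define a *modified run*, in which $w_s$ is the weight vector after $s$ corrections. Initially $w_0=0$, all indices are alive, and $V_i:=\mathrm{span}(e)$. Presentations of removed indices are ignored.

Suppose that an alive index $i$ is presented when $s$ corrections have been made. Let $t$ be the number of corrections made at its last inspection, with $t=0$ if there was none.

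1. If $\langle z^i,w_t\rangle>\Lambda\|w_s-w_t\|$, *skip* the presentation.
2. Otherwise *inspect* $i$: read $\langle z^i,w_s\rangle$, and add $w_s$ to the space $V_i$.
3. If the value read is nonpositive, remove $i$ and set
$$w_{s+1}:=w_s+x^i,\qquad x^i:=g_{s+1}+d_{s+1},\qquad d_{s+1}:=P_{V_i}(z^i-g_{s+1}).\tag{IV.1}$$

Here $P_V$ is the orthogonal projection on $V$. For indices which are never removed, set $x^i:=z^i$.

**Lemma 4** *Assume (H). The vectors $x^i$ so constructed are i.i.d. with the law of $\eta_1a^1$, and are independent of $r(\cdot)$. There is a particle model with $\lambda=\Lambda^8/\sqrt n$ such that, very likely, the algorithm (I.1) applied to these vectors has the following properties.*

*(a) It corrects exactly the removed indices, once each and in the order of removal. Its $s$th correction occurs at step $W_0+..+W_{s-1}$.*

*(b) $\langle x^i,J(T)\rangle=\|x^i\|Y_i(K)$ for the surviving indices, and $\langle x^i,J(T)\rangle\ge n/2$ for the others.*

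## V. Concluding remark

We have found the exponent of the convergence time of (I.1), for Gaussian patterns, up to loads within a power of $\log m$ of Cover's capacity $m=2n$ [5]. We have not treated proportional loads $m=\alpha n$, which are the ones needed for a positive capacity in [11]. There some patterns are corrected several times, and the resampling (IV.1) no longer applies. Binary patterns, cyclic presentation and the start $J(0)=A\eta$ above the Hebbian capacity are also left open, as is the correct power of the logarithm.

## VI. Appendix

We use the following case of Theorem 1 of [4]. If $X_1,..,X_m$ are jointly Gaussian standard vectors whose joint covariance is at most $2\,\mathrm{Id}$, then
$$\mathrm E\prod_i\varphi_i(X_i)\le\prod_i\big(\mathrm E\,\varphi_i(X_i)^2\big)^{1/2}$$
for nonnegative functions $\varphi_i$. Let $X$ count how many of $m$ events occur, the $i$th depending only on $X_i$, and let $\mu=\mathrm E X$. Then $\mathrm Ee^{\theta X}\le\exp(\mu(e^{2\theta}-1)/2)$ for all real $\theta$. Hence, very likely,

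$$|X-\mu|\le\Lambda\sqrt\mu+\Lambda^2.\tag{VI.1}$$

In the particle model we apply this conditionally on the past at an integer time, with $X_i$ the vector of the next $m$ unit increments of $B_i$. The Gaussian tail of the Brownian maximum also gives, very likely,

$$|Y_i(t)-Y_i(t')|\le\Lambda\sqrt{1+|t-t'|},\qquad i\le m,\quad t,t'\le2m.\tag{VI.2}$$

In each proof we work on the very likely events already obtained.

**Proof of Lemma 1:** (a): A particle counted in $U_s$ satisfies $B_i(s')-B_i(s)\le-\lambda(s'-s)$ with conditional probability at least $1/3$. By (VI.1), at least $U_s/4-2\Lambda^2$ of them do so. These have $Y_i(s')\le0$, and at most $s'-s$ of them have been removed.

(b): Let $p:=\lceil\Lambda^4h\rceil$. If $s\le p$, then (a) and $U_0=m$ give $m\lesssim U_s+p$, which suffices. Otherwise, for $i$ alive at $s-p$, set
$$\zeta_i:=p^{-1/2}\big(Y_i(s-p)+B_i(s)-B_i(s-p)\big).$$
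Let $X_+$ and $X_-$ count the indices with $\zeta_i\le4/\Lambda$ and $\zeta_i\le-1/\Lambda$ respectively. By (VI.2) and (III.1), the number to be bounded is at most $X_+$, while $X_-\le U_s+p$.

For every real $a$, we have $\Phi(a+5/\Lambda)\lesssim\Phi(a)+1/m$. Indeed, $(\log\Phi)'\lesssim\Lambda$ on $[-\Lambda,\infty)$, and the left side is at most $1/m$ for $a<-\Lambda$. The conditional means therefore satisfy $\mu_+\lesssim\mu_-+1$, and (VI.1) gives $X_+\lesssim X_-+\Lambda^2$. □

Taking $s=0$ and $s'=K$ in (a) gives $K\ge m/5$. From (b) we get, for each fixed $c>0$,

$$\sum_{i\text{ alive at }t}e^{-cY_i(t)_+^2/v}\prec v\qquad\text{whenever }v\ge\max(1,\,|t-s|,\,U_s/100).\tag{VI.3}$$

*An Itô formula:* Let $\psi(t,y)$ be deterministic, continuous, and smooth on each side of $y=0$. Suppose that $(\partial_t+\frac12\partial_y^2)\psi$ equals $0$ for $y>0$ and $\beta(t)$ for $y<0$. Set
$$\gamma(t):=\tfrac12\big(\partial_y\psi(t,0+)-\partial_y\psi(t,0-)\big),\qquad\Xi(t):=\sum_{i\text{ alive at }t}\psi(t,Y_i(t)).$$
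Let $Y_k^*\le0$ be the position of the particle removed at time $k$. The Itô–Tanaka formula [14], applied between integer times, gives for integers $t_0\le t_1\le K$

$$\Xi(t_1)-\Xi(t_0)=\int_{t_0}^{t_1}\beta(t)U_t\,dt+\int_{t_0}^{t_1}\gamma(t)\,L(dt)-\sum_{k=t_0}^{t_1-1}\psi(k,Y_k^*)+\mathcal E.\tag{VI.4}$$

Here $\mathcal E$ consists of the stochastic integrals and the effects of the jumps $\delta_{ik}$.

Fix $s$ and $h\ge1$, and write $v=h+|t-s|$. Suppose that $|\partial_y\psi(t,y)|\lesssim a(v)e^{-cy^2/v}$, where $a$ is a multiple of a fixed power of $v$. Then, very likely, if $s\le K$ and $U_s\le100h$,

$$|\mathcal E|\prec\Big(\int_{t_0}^{t_1}a(v)^2v\,dt\Big)^{1/2}+\lambda\int_{t_0}^{t_1}a(v)v\,dt.\tag{VI.5}$$

Indeed, the Gram bound shows that the martingale has bracket at most $2\int\sum_i(\partial_y\psi(t,Y_i))^2dt$, the sum being over alive particles. By (VI.3), this is $\prec\int a^2v\,dt$. The exponential martingale inequality gives the first term. By (VI.3) again, the jumps at an integer time contribute $O_\prec(\lambda a(v)v)$, which gives the second.

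**Proof of Lemma 2:** Write $u=s-t$ and $v=u+h$, and define
$$\psi_h(t,y):=h^{-1/2}\,\mathrm E f_h(|y_++\sqrt u\,N|).$$
This function solves the backward heat equation for $y>0$, is constant in $y$ for $y\le0$, and has $\gamma=0$. Craig's formula [6] states that
$$f_h(y)=\frac1\pi\int_0^1\frac{e^{-y^2/(2hx)}}{\sqrt{x(1-x)}}\,dx,\qquad y\ge0.$$
With $q(r,y):=r^{-1/2}e^{-y^2/(2r)}$, it follows that
$$\psi_h(t,y)=\frac1\pi\int_0^1\frac{q(u+hx,y_+)}{\sqrt{1-x}}\,dx,\qquad\psi_h(t,0)=\frac2{\pi\sqrt h}\arctan\sqrt{h/u}.$$

Take $\psi=\psi_h-\psi_{2h}$. Differentiating the last expression, we see that $\beta(t)=\omega_h(u)$. On $y\le0$, the function $\psi$ equals $\chi(u):=\int_u^\infty\omega_h$, and
$$\int_0^\infty\chi(u)\,du=\int_0^\infty u\,\omega_h(u)\,du=\sqrt{2h}-\sqrt h.$$

We may take $a(v)=hv^{-2}$ in (VI.5). For $u\le h$, this follows from the bound $|\partial_y\psi_h|\lesssim h^{-1/2}q(u+h,y)$, which comes from the definition of $\psi_h$. For $u\ge h$, it follows from the integral formula and $|\partial_r\partial_yq|\lesssim r^{-2}e^{-cy^2/r}$. Hence $\mathcal E=O_\prec(1+\lambda h)$.

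Since $\chi$ decreases and $\chi(0)\le1$, the removal terms in (VI.4) sum to $\int_0^s\chi+O(1)$. Also $\Xi(0)=m\chi(s)$. We obtain
$$Q_s(h)-Q_s(2h)=\int_0^s\omega_h(u)U_{s-u}\,du+m\chi(s)+\int_s^\infty\chi+O_\prec(1+\lambda h).$$
Now $\chi(u)\lesssim hu^{-3/2}$ for all $u$, and $\chi(u)\ge chu^{-3/2}$ for $u\ge m$. So $m\chi(s)+\int_s^\infty\chi$ satisfies the bounds stated for $b_s(h)$. The error $O_\prec(\lambda h)$ is $o(h/\sqrt m)$, and can be included in $b_s(h)$. This proves (III.2).

Next take $\tilde\psi_h(t,y):=(f_{u+2h}(y)-f_{u+h}(y))/h$. It vanishes for $y\le0$. Since $\partial_yf_r=-\sqrt{2/\pi}\,q(r,y)$ for $y>0$, we have $\gamma(t)=k_h(u)$, and we may take $a(v)=v^{-3/2}$. The error is $O_\prec(h^{-1/2}+\lambda\sqrt m)$, which proves (III.3).

For $\tilde\psi_h-\tilde\psi_{2h}$ we may take $a(v)=hv^{-5/2}$, and the error is $O_\prec(h^{-1/2}+\lambda\sqrt h)$. The kernel $k_h-k_{2h}$ is nonnegative, and is at least $ch^{-3/2}$ on $[0,h]$. This proves (III.4). □

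**Proof of Lemma 3:** We first show that many particles lie near the origin. Let $s_0:=\lfloor m/10\rfloor$. By (VI.1), at least $m/4$ indices satisfy $B_i(s_0)/\sqrt{s_0}\in[1/2,2]$. At most $m/10$ of them have been removed, so $S_{s_0}(m)\ge c$. Formula (III.3) gives $L[0,s_0]\ge cm^{3/2}$.

Now let $s$ and $H$ be as in the statement. Since $k_{H/4}\ge cm^{-3/2}$ on $[0,m]$, a second use of (III.3) gives

$$S_s(H/4)\ge c.\tag{VI.6}$$

By Lemma 1(a), $U_k\ge3H$ for $s\le k\le\min(s+H,K)$. In particular, $K>s+H$.

On $[s,s+H]$, apply (VI.4) to
$$\psi(t,y):=\mathrm E\big(\sqrt{s+H-t}\,N-|y|\big)_+,$$
passing to the limit at the final time. Here $\beta=0$, $\gamma=-1/2$, $0\le\psi\le\sqrt H$ and $\Xi(s+H)=0$. With $a=1$, the errors on all subintervals are $O_\prec(H+\lambda H^2)=o(H^{3/2})$.

We have $\psi(s,y)\ge c\sqrt H e^{-y^2/H}\ge c\sqrt H\,(f_{H/2}(y)-f_{H/4}(y))$. So (VI.6) gives $\Xi(s)\ge cH^{3/2}$. By (VI.4), $\Xi(k)\le\Xi(s)+o(H^{3/2})$ for $s\le k\le s+H$.

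Given the past, $\psi(k,Y_k^*)$ has mean at most $\Xi(k)/U_k\le\Xi(k)/(3H)$. By Azuma's inequality, the sum of the $H$ removal terms very likely exceeds the sum of their conditional means by at most $\Lambda H$. It is therefore at most $\Xi(s)/3+o(H^{3/2})$. Returning to (VI.4),
$$\tfrac12L[s,s+H]\ge\tfrac23\Xi(s)-o(H^{3/2}),$$
as required. □

**Proof of Theorem 3:** (a): The bounds on $K$ are known. If $K-s<2U_s$, the claim is clear. Otherwise choose $h=2^pU_s$, with $p\ge1$, such that $(K-s)/2<h\le K-s$.

Each of the $h$ particles removed at times $s,..,s+h-1$ satisfies
$$Y_i(s)+\min_{0\le k\le h}\big(B_i(s+k)-B_i(s)\big)\le\lambda h.$$
By the reflection principle, the conditional mean number of alive particles with this property is at most
$$\sum_{i\text{ alive at }s}f_h(Y_i(s)-\lambda h)\le F_s(h)+O_\prec(\lambda h^{3/2})\prec h,$$
where we used (VI.3). Apply (VI.1) for all integers $s,h\le m$. We get $h\le F_s(h)+O_\prec(\sqrt h+\lambda h^{3/2})$, that is,
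$$Q_s(h)\ge-O_\prec(1+\lambda h).$$
On the other hand, $Q_s(U_s)\prec\sqrt{U_s}$ by (VI.3). Summing (III.2) over the scales $U_s,2U_s,..,h/2$ gives
$$\frac{ch}{\sqrt m}\le Q_s(U_s)-Q_s(h)+O_\prec(1)\prec\sqrt{U_s}+\lambda h.$$
By (III.1), the last term can be absorbed on the left. Thus $h\prec\sqrt{mU_s}$.

(b): We now take $s=K$, so that Lemma 2 applies at every scale, and drop the subscript $K$. Let $h_0$ be the largest dyadic number at most $m/10$. For dyadic $h\le h_0$, set
$$\ell(h):=h^{-3/2}L[K-h,K],\qquad M(h):=h^{-2}\int_0^hU_{K-u}\,du.$$

*Step 1: the local time controls $U$.* Consider the intervals of Lemma 3 which start in $[K-h,K]$. They are all contained in $[K-h,K]$. Select a disjoint subfamily greedily, in order of decreasing length, and let $H_1,H_2,..$ be the selected lengths. Then $\sum_jH_j^{3/2}\lesssim h^{3/2}\ell(h)$.

Every interval meets a selected interval which is at least as long. We may thus assign at most $3H_j+1$ starting points to the $j$th selected interval, each with $U_s\lesssim H_j$. The integer times which are not starting points have $U_s\prec1$. Therefore

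$$\sum_{u=1}^h\sqrt{U_{K-u}}\lesssim h^{3/2}\ell(h)+O_\prec(h).\tag{VI.7}$$

Similarly, using $\sum_jH_j^2\le(\sum_jH_j^{3/2})^{4/3}$, and Lemma 1(b) for noninteger times,

$$M(h)\lesssim\ell(h)^{4/3}+O_\prec(1/h).\tag{VI.8}$$

*Step 2: $U$ controls the local time at smaller scales.* By (VI.3), $|Q(1)|\prec1$. Hence (III.2) gives $Q(h)\le O_\prec(1)$ for all dyadic $h\le m$. From the definitions,
$$\sqrt h\,\big(S(h)-S(2h)\big)=\Big(\frac3{\sqrt2}-2\Big)Q(2h)+\big[Q(2h)-Q(4h)\big]-\big[Q(h)-Q(2h)\big].$$
The coefficient $3/\sqrt2-2$ is positive, and
$$\omega_{2h}(u)-\omega_h(u)=\frac{h(u-2h)}{\pi\sqrt u\,(u+h)(u+2h)(u+4h)}\le hu^{-5/2}\,\mathbf 1\{u>2h\}.$$
So (III.2) and (III.4) give
$$\ell(h)\lesssim\sqrt h\int_{2h}^KU_{K-u}\,u^{-5/2}\,du+\sqrt{h/m}+O_\prec(h^{-1/2}).$$
Split the integral dyadically. Use (VI.8) for $u\le h_0$, and $U\le m$ for $u>h_0$. With sums over dyadic scales, we obtain for some absolute $C_2$

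$$\ell(h)\le C\sum_{h<h'\le h_0}\sqrt{h/h'}\,\ell(h')^{4/3}+C\sqrt{h/m}+\Lambda^{C_2}h^{-1/2}.\tag{VI.9}$$

*Step 3: solving the recursion.* Let $h_*$ be the least dyadic number at least $\Lambda^{C_3}\sqrt m$, where $C_3\ge C_2$ is a large absolute constant. The sum of $h^{-3/2}$ over dyadic $h\ge\max(u,h_*)$ is $\lesssim k_{h_*}(u)$. Hence, by (III.3) and the upper bound on $Q$,

$$\sum_{h_*\le h\le h_0}\ell(h)\lesssim S(h_*)+o(1)\le\frac{F(2h_*)}{h_*}+o(1)\le3.\tag{VI.10}$$

Define
$$Z(h):=1+\sum_{h<h'\le h_0}\sqrt{m/h'}\,\ell(h')^{4/3}.$$
For $h\ge h_*$, (VI.9) reads $\ell(h)\lesssim\sqrt{h/m}\,Z(h)$. It follows that

$$Z(h/2)=Z(h)+\sqrt{m/h}\,\ell(h)^{4/3}\le Z(h)\big(1+C\ell(h)^{1/3}\big).\tag{VI.11}$$

By (VI.10) and Hölder's inequality, the sum of $\ell^{1/3}$ over any $p$ of these scales is $\lesssim p^{2/3}$. Since $Z(h_0)=1$, (VI.11) gives
$$\ell(2^{-p}h_0)\lesssim2^{-p/2}\exp(Cp^{2/3})\qquad\text{when }2^{-p}h_0\ge h_*.$$
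Consequently $\sum_{h_*\le h\le h_0}\ell(h)^{1/3}\lesssim1$. A second use of (VI.11) shows that $Z\lesssim1$ on these scales, so that

$$\ell(h)\lesssim\sqrt{h/m},\qquad h_*\le h\le h_0.\tag{VI.12}$$

Together with (VI.7), this proves (b).

(c): Put $C_4=C_3+1$. We claim that $\ell(h)\le\Lambda^{C_4}h^{-1/2}$ for dyadic $h\in[\Lambda^{2C_4+1},h_*)$. This follows from (VI.9) by downward induction. The scales $h'\ge h_*$ contribute $\lesssim\sqrt{h/m}\lesssim\Lambda^{C_3}h^{-1/2}$, by (VI.12). The other scales contribute $\lesssim(\Lambda^{C_4}h^{-1/2})^{4/3}=o(\Lambda^{C_4}h^{-1/2})$.

With (VI.8), we deduce that
$$M(h')\lesssim(h'/m)^{2/3}+O_\prec(h'^{-2/3})$$
for all dyadic $h'\le h_0$. For $h'<\Lambda^{2C_4+1}$, this comes directly from Lemma 1(b).

Now let $h\in[1,m]$ be arbitrary. In $\int_0^K\omega_h(u)U_{K-u}\,du$, the range $u\le1$ contributes $O_\prec(1)$, and the range $u>h_0$ contributes $O(h/\sqrt m)$. The rest is
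$$\lesssim\sum_{h'\le h_0}\min\Big(\frac{h'^{3/2}}h,\frac h{\sqrt{h'}}\Big)M(h')\lesssim\frac h{\sqrt m}+O_\prec(1).$$
Thus $|Q(h)-Q(2h)|\lesssim h/\sqrt m+O_\prec(1)$. Sum this over the scales $h/2,h/4,..$ down to a scale in $[1,2)$, where $|Q|\prec1$. We get $|Q(h)|\lesssim h/\sqrt m+O_\prec(1)$, which is (c). □

**Proof of Lemma 4:** *Step 1: the law of the vectors.* Condition on $r(\cdot)$. Call *plain run* the procedure of section IV with $x^i:=z^i$ in place of (IV.1). In either run, let the history consist of the numbers $\langle e,z^i\rangle$, the values read and the corrections made.

Given the history, the components $P_{V_i^\perp}z^i$ of the alive indices are independent standard normal vectors of the spaces $V_i^\perp$. This follows by induction in both runs, since an inspection reads one linear functional chosen from the history. At a removal, $P_{V_i^\perp}g_{s+1}$ has the same conditional law as $P_{V_i^\perp}z^i$, and both are independent of the other alive vectors.

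The history and the family $(x^i)$ therefore have the same joint law in the two runs. This proves the first assertion.

*Step 2: two elementary estimates.* The singular values of an $n\times m$ standard Gaussian matrix lie within $2\sqrt m$ of $\sqrt n$ with probability at least $1-2e^{-m/2}$ [7]. Changing the signs of columns does not affect them. Also $\sum_i\langle e,x^i\rangle^2\le2m$, very likely. Thus, with $\varepsilon:=C\sqrt{m/n}$,

$$\big\|\mathrm{Gram}(e,\,x^1/\sqrt n,\,..,\,x^m/\sqrt n)-\mathrm{Id}\big\|\le\varepsilon,\tag{VI.13}$$

and the same holds for the $z^i$. In particular, $\|w_s-w_t\|^2$ lies between $n|s-t|/2$ and $2n|s-t|$.

As long as $i$ is alive, either run coincides with the run in which all presentations of $i$ are ignored. The latter is independent of $z^i$, which is a standard normal vector up to sign. Hence, very likely,

$$|\langle z^i,w_s-w_t\rangle|\le\Lambda\|w_s-w_t\|\qquad\text{for }t\le s\text{ and }i\text{ alive after }s\text{ corrections}.\tag{VI.14}$$

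By Step 1, (VI.14) also holds in the modified run with $x^i$ in place of $z^i$. So a presentation of $i$ can be skipped only when both $\langle z^i,w_s\rangle$ and $\langle x^i,w_s\rangle$ are positive.

*Step 3: each index is very likely inspected fewer than $\kappa:=\lceil\Lambda^7\rceil$ times.* Fix $i$. Condition on $r(\cdot)$ and on the run which ignores $i$. We may assume that the corrections of this run satisfy (VI.13).

Let $t_1<t_2<..$ be the correction counts at the inspections of $i$, and let $t_0=0$. Set
$$y_a:=\langle z^i,w_{t_a}\rangle,\qquad v_a:=w_{t_a}-w_{t_{a-1}},\qquad V^a:=\mathrm{span}(e,v_1,..,v_a).$$
The vector $v_{a+1}$ is determined by $y_1,..,y_a$. By Gram–Schmidt, $\|P_{V^a}z^i\|^2$ is bounded by a sum of $a+1$ squares of independent standard normal variables. It is therefore very likely at most $2\kappa$ for all $a\le\kappa$. We stop the sequence if this fails, and in any case at $a=\kappa$.

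The $v_a$ are sums over disjoint sets of corrections, so (VI.13) gives $\|P_{V^a}v_{a+1}\|\lesssim\varepsilon\|v_{a+1}\|$. If $y_a>0$ and there is a further inspection, we can thus write
$$y_{a+1}=y_a(1+\theta\zeta),\qquad\theta:=\|v_{a+1}\|/y_a\ge1/\Lambda.$$
Given the past, $\zeta$ is normal, with variance $1-o(1)$ and mean $O(\varepsilon\sqrt\kappa)=o(1/\Lambda)$.

We have $\sqrt{(1+x)_+}\le1+x/2-x^2/8+C|x|^3$ for all real $x$. So there is an absolute $\theta_0\in(0,1)$ such that, when $\theta\le\theta_0$,
$$\mathrm E\sqrt{(1+\theta\zeta)_+}\le1-\theta^2/10\le1-1/(10\Lambda^2).$$
Call the transition *short* if $\theta\le\theta_0$, and *long* otherwise. A long transition removes $i$ with conditional probability at least $c$. Very likely, there are at most $\Lambda^2$ of them.

A short transition must start from a value in $[\sqrt{n/2},\,\Lambda\sqrt{2nm}]$. Apply Markov's inequality to $\sqrt{(y_a)_+}$. The probability of $\Lambda^4$ consecutive short transitions from a given rank is then $\lesssim\sqrt m\,e^{-c\Lambda^2}$. Very likely, the total number of transitions is $O(\Lambda^6)$, which is less than $\kappa-1$.

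*Step 4: the particle model.* Let $V$ be the space used for the $k$th correction. It has dimension at most $\kappa$ and is independent of $g_k$. Step 3 then gives $\|d_k\|\le3\sqrt\kappa$, very likely.

If $i$ is still alive after this correction, $V$ is determined by the run which ignores $i$. Hence $\|P_Vz^i\|^2\le2\kappa$, very likely. Set $\nu_i:=z^i/\|z^i\|$ and $\delta_{ik}:=\langle\nu_i,d_k\rangle$ for such $i$, and $\delta_{ik}:=0$ for removed indices. Then
$$|\delta_{ik}|\le6\kappa/\sqrt n\le\lambda,\qquad Y_i(s)=\langle\nu_i,w_s\rangle\quad\text{for alive }i.$$

When no alive index with $Y_i(s)\le0$ would be skipped, the first of them to be presented is removed. It is uniform among them, and the waiting time is geometric with mean $m/U_s$.

It remains to define the model on the exceptional event. If the Gram bound fails for the $\nu_i$, use orthonormal vectors and a separate particle model. Otherwise, follow the modified run until the first integer time at which some jump exceeds $\lambda$, or some alive index with $Y_i(s)\le0$ would be skipped. Both events are known before the next presentation. From then on, replace the excessive jumps and all later ones by zero, and draw the removals and waiting times afresh. This is a particle model in the sense of section III, and it very likely agrees with the modified run throughout.

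*Step 5: removed patterns stay correctly classified.* Write $\Delta_k:=w_k-w_{k-1}=g_k+d_k$. The inspection times of the $k$th removed index divide $\{1,..,k-1\}$ into at most $\kappa$ blocks $(t_{a-1},t_a]$. Fix $j$, and for $k>j$ let $\rho_k$ be the length of the block containing $j$. We claim that

$$\#\{k>j:\rho_k\le h\}\prec h,\qquad h\ge1.\tag{VI.15}$$

Suppose that $i$ has a block $(t,t']\ni j$ of length at most $h$. It was not skipped at $t'$, so $Y_i(t)\le2\Lambda\sqrt h$. By (VI.2), both $Y_i(j)$ and $Y_i(t')$ are at most $4\Lambda\sqrt h$. Let $N_s$ be the number of alive particles with $Y_i(s)\le4\Lambda\sqrt h$. There are two cases.

If some $s\in[j,j+h]\cap[0,K]$ has $U_s\le h$, then Lemma 1(b) gives $N_j\prec h$, and the claim follows.

Otherwise, Lemma 1(b) gives $N_s\prec U_s$ for all such $s$. The number of presentations of these $N_s$ indices while the correction count equals $s$ is conditionally geometric with mean $N_s/U_s$. Very likely, it is at most $\Lambda^2N_s/U_s\prec1$. Each index counted in (VI.15) is presented in this way at $s=t'\in[j,j+h]$, and the claim follows again.

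Now let $\Gamma$ be the least number such that
$$\Big|\Big\langle\Delta_j,\sum_{k\in I}\Delta_k\Big\rangle\Big|\le\Gamma\sqrt{n|I|}$$
for all $j\le K$ and all intervals $I\subset\{1,..,K\}$ not containing $j$. If $I$ lies before $j$, the left side is $\prec\sqrt{n|I|}$, by (VI.14) for the $x^i$.

Suppose that $I$ lies after $j$. By independence, $|\langle\Delta_j,\sum_{k\in I}g_k\rangle|\prec\sqrt{n|I|}$, very likely. Expand $d_k$ on the vector $e$ and the vectors $(n|I'|)^{-1/2}\sum_{l\in I'}\Delta_l$, where $I'$ ranges over the blocks of the $k$th removed index. By (VI.13), the sum of the moduli of the coefficients is $\prec1$. Also $|\langle\Delta_j,e\rangle|\le\Lambda$, very likely. Separating $\Delta_j$ from the block which contains it, we obtain
$$|\langle\Delta_j,d_k\rangle|\prec1+\Gamma+\sqrt{n/\rho_k}.$$
By (VI.15), the $p$th smallest $\rho_k$ is at least $p\Lambda^{-C}$. Hence $\sum_{k\in I}\rho_k^{-1/2}\prec\sqrt{|I|}$. Altogether,
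$$\Gamma\prec1+\Gamma\sqrt{m/n},$$
and (H) gives $\Gamma\prec1$. Therefore, for all $j\le s\le K$,
$$\langle\Delta_j,w_s\rangle\ge\|\Delta_j\|^2-2\Gamma\sqrt{nm}\ge n/2.$$

The algorithm (I.1) thus makes no correction at the ignored presentations. By Step 2, it makes none at the skipped ones. At an inspection, $\langle x^i,w_s\rangle=\langle z^i,w_s\rangle$, because $w_s\in V_i$. It therefore coincides with the modified run, which proves (a) and (b). □

**Proof of Theorem 1:** For $C_0$ large, the value of $\lambda$ in Lemma 4 satisfies (III.1). Part (b) follows from Lemma 4 and Theorem 3(a).

Let $\tau_s:=W_0+..+W_{s-1}$, so that $T=\tau_K$. Very likely, $W_s\le\Lambda^2m/U_s$ for all $s<K$. Theorem 3(a) gives $1/U_{K-u}\prec\min(1,m/u^2)$ for $1\le u\le K$. Summing,

$$T\prec m^{3/2},\qquad\tau_{K-h}\prec m^2/h\quad(1\le h\le K).\tag{VI.16}$$

Conversely, let $h$ be as in Theorem 3(b). At least $h/4$ of the integers $s\in[K-h,K-h/2)$ satisfy $U_s\le Ch^2/m$. Given the past, $W_s\ge m/(2U_s)$ with probability at least $1/2$. Apply Azuma's inequality, on each deterministic interval of length $h/2$, to the number of $s<K$ at which both inequalities hold. Very likely, there are at least $h/16$ such times in $[K-h,K-h/2)$. Hence

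$$\tau_{K-h/2}\ge cm^2/h.\tag{VI.17}$$

The smallest allowed $h$ gives $T\ge m^{3/2}\Lambda^{-C}$. For (c), take $h=\lceil\Lambda^Cm/t\rceil$ in (VI.16), the upper bound being trivial if $h>K$. Then take for $h$ a dyadic number comparable to a small constant times $m/t$ in (VI.17).

The lower bound on $\mathrm E(T)$ is now immediate. For the upper bound, we must control the exceptional event. Novikoff's theorem [12] states that $K\le\|J^*\|^2\max_r\|x^r\|^2$ whenever $\langle x^r,J^*\rangle\ge1$ for all $r$. With $J^*=A(A^TA)^{-1}\eta$, this gives
$$K\le\bar K:=m\,\mathrm{tr}(A^TA)\,\mathrm{tr}\big((A^TA)^{-1}\big).$$
The diagonal entries of $A^TA$ are $\chi^2_n$ variables, and those of its inverse are reciprocals of $\chi^2_{n-m+1}$ variables. Thus $\mathrm E(\bar K^2)\lesssim m^6$.

Given the data, $T$ is stochastically dominated by a sum of $\lfloor\bar K\rfloor$ independent geometric variables of mean $m$. So $\mathrm E(T^2)\lesssim m^8$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $\mathrm E(T)$. □

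**Proof of Theorem 2:** Condition on the data and on the run. The mean number of errors is
$$\mu=\sum_{r=1}^m\Phi\Big(-\frac{\langle x^r,J(T)\rangle}{\sigma_R\|x^r\|}\Big).$$
By Lemma 4(b), the corrected patterns contribute at most $m\Phi(-c\sqrt{n/m})=o(1)$, and the others contribute $F_K(\sigma_R^2)/2$. Theorem 3(c) gives
$$\mu=\sigma_R^2/2+O(\sigma_R^3/\sqrt m)+O_\prec(\sigma_R).$$
By (VI.13), the variables $\langle x^r,R\rangle/(\sigma_R\|x^r\|)$ have covariance at most $2\,\mathrm{Id}$. So (VI.1) applies, and the number of errors is very likely $\mu+O_\prec(\sigma_R)$. □

## References

[1] Baum, E.B. (1990). The Perceptron algorithm is fast for nonmalicious distributions. *Neural Computation* **2** 248-260.

[2] Blum, A. and Dunagan, J. (2002). Smoothed analysis of the perceptron algorithm for linear programming. *Proc. 13th ACM-SIAM Symposium on Discrete Algorithms*, 905-914.

[3] Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325** 333-366.

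[4] Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* **280** 643-689.

[5] Cover, T.M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* **14** 326-334.

[6] Craig, J.W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*, 571-575.

[7] Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 317-366.

[8] Gerbelot, C., Troiani, E., Mignacco, F., Krzakala, F. and Zdeborová, L. (2022). Rigorous dynamical mean field theory for stochastic gradient descent methods. arXiv:2210.06591.

[9] Hébraud, P. and Lequeux, F. (1998). Mode-coupling theory for the pasty rheology of soft glassy materials. *Phys. Rev. Lett.* **81** 2934-2937.

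[10] Horner, H. and Bethge, A. (1997). Bounds on learning in polynomial time. arXiv:cond-mat/9705259.

[11] Mazza, C. (1996). Neural Nets Inference and Content Addressable Memory. Section de Mathématiques, Genève, May 1996.

[12] Novikoff, A.B.J. (1962). On convergence proofs on perceptrons. *Proc. Symposium on the Mathematical Theory of Automata* **12** 615-622.

[13] Opper, M. (1988). Learning times of neural networks: exact solution for a perceptron algorithm. *Phys. Rev. A* **38** 3824-3826.

[14] Revuz, D. and Yor, M. *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, 1999.

[15] Rosenblatt, F. *Principles of Neurodynamics*. Spartan, 1962.

[16] Sollich, P., Olivier, J. and Bresch, D. (2017). Aging and linear response in the Hébraud–Lequeux model for amorphous rheology. *J. Phys. A* **50** 165002. arXiv:1611.06681.

[17] Whittle, P. (1989). The antiphon: a device for reliable memory from unreliable components. I. *Proc. R. Soc. Lond.* **A 423** 201-218.
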